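\documentclass[a4paper,envcountsame]{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\nats}{\mathbb N}
\newcommand{\ints}{\mathbb Z}
\newcommand{\gen}[1]{\langle #1 \rangle}

\begin{document}

\title{Reachability in Bounded One-Counter Automata is PSPACE-complete with Four
Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability between two given values of a bounded counter, with all numbers in
binary, was recently shown to be PSPACE-complete for automata with one location
and no guards. We show that four transitions suffice for this, and that such
automata have an NP reachability problem if they have only three. It follows
that reachability between two given states of a two-clock timed automaton is
PSPACE-complete with one location and four edges.
\end{abstract}

\section{Introduction}

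Timed automata~\cite{AD94} model real-time systems by adding clocks to a finite
control graph. The edges of the graph can reset the clocks, and can compare them
with integer constants, which are written in binary. The basic algorithmic
question is \emph{reachability}: is there a run from one given state to another?

Alur and Dill proved that the problem is PSPACE-complete~\cite{AD94}, and later
work has asked how small a hard automaton can be. Three clocks are enough for
hardness~\cite{CY92}, whereas one clock gives an NLOGSPACE-complete
problem~\cite{LMS04}. Haase et al.\ showed that the two-clock problem is
equivalent to reachability in \emph{bounded one-counter automata}, whose
transitions add constants to a counter that has to stay in an interval
$[0,b]$~\cite{HOW12}. Fearnley and Jurdzi\'nski then proved that both problems
are PSPACE-complete~\cite{FJ13}.

The strongest form of this theorem that we know of is due to Chen et
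al.~\cite{CFF27}, who showed that the counter automaton needs only one location,
and no guards. We call such an automaton a \emph{step system}. It consists of the
bound $b$ and a set of integers, called steps, that may be added to the counter.
Step systems are also known as bounded $1$-dimensional vector addition systems.

Both of these reductions use more transitions as their input grows, so they do
not tell us what happens when the number of transitions is fixed. One might
expect this case to be easy. If the upper bound on the counter is removed, then
a step system with a fixed number of steps is an integer program in fixed
dimension, which can be solved in polynomial time~\cite{L83}. Tan and Wang have
given a fixed two-clock control graph for which it is undecidable whether two
unknown constants can be chosen so that the target is reachable. Once the
constants are known, however, reachability in their automaton can be decided in
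quasilinear time~\cite{TW26}.

\paragraph{\bf Our contribution.}

We show that every step system can be transformed, in polynomial time, into one
that has at most \emph{four} steps, and that has the same reachability relation
on the original counter values. Together with the theorem of Chen et al., this
proves that reachability is PSPACE-complete for step systems with four steps. We
also show that reachability is in NP for step systems with three steps. So,
unless NP${}={}$PSPACE, four is exactly the number of steps at which
PSPACE-hardness begins. In all of our results the source and the target are part
of the input, and numbers are written in binary.

The lower bound carries over to two-clock timed automata with one location and
four edges, and to two-dimensional vector addition systems with four vectors.
The NP upper bound is proved for step systems only.

Our main tool is the \emph{presentation} of a set of steps, which describes them
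as the small values of a linear function over the natural numbers. A presentation
with $r$ variables gives a step system with $r+1$ steps, and this system can be
presented in turn. We repeat this until three variables remain.

Several ingredients come from earlier work. Cutting a run at its negative steps
is used by Chen et al.~\cite{CFF27}. Integer programs that hold a long table in
few variables appear in lower bounds for integer cones and bin
packing~\cite{KLMPS23,JOP25}. Storing a list as the remainders of one number goes
back to G\"odel~\cite{G31}, and is applied to two-clock automata in~\cite{TW26}.
Our NP algorithm repeatedly passes to a smaller interval, in the manner of
Euclid's algorithm and Rauzy induction~\cite{R79}.

\section{Step systems}

We write $[a,b]$ for the set of integers from $a$ to $b$, and we include $0$ in
$\nats$. A \emph{step system} is a pair $(W,b)$, where $W \subseteq \ints$ is a
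finite set of steps, and $b \ge 1$ is the bound. A step $w$ is \emph{enabled} at
$x \in [0,b]$ if $x + w \in [0,b]$, and it then leads from $x$ to $x+w$. Steps
outside $[-b,b]$ are permitted, but they are never enabled. The reachability
problem asks, for a given system and given $s, t \in [0,b]$, whether some
sequence of enabled steps leads from $s$ to $t$. It lies in PSPACE, because a run
can be guessed one step at a time.

\begin{theorem}[{\cite[Theorem 1.1]{CFF27}}]
\label{thm:one}
Reachability in step systems, with all numbers in binary, is PSPACE-complete.
\end{theorem}

We say that $(W',b')$ \emph{simulates} $(W,b)$ if $b' \ge b$ and, for all $s,t
\in [0,b]$, the value $t$ is reachable from $s$ in $(W',b')$ if and only if it is
reachable from $s$ in $(W,b)$. This relation is transitive.

\section{Presentations}

\paragraph{\bf Outline.}

A step can be carried out in two stages: first add several large numbers to the
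counter, and then subtract one large number $c$. The available steps are then the
sums that land close to $c$, and there can be many more of these than there are
numbers to add.

\paragraph{\bf Formal definition.}

For a finite set $P$, let $\gen{P}$ be the set of linear combinations of elements
of $P$ with coefficients in $\nats$. A \emph{presentation} of $(W,b)$ is a pair
$(P,c)$, where $P$ is a finite set of integers larger than $2b$, called
\emph{generators}, and $c > 3b$ is an integer, such that:
\begin{equation*}
(\gen{P} - c) \cap [-b,b] \; = \; W \cap [-b,b].
\end{equation*}
The \emph{expansion} of this presentation is the step system $(P \cup \{-c\},\,
b+c)$.

\begin{lemma}
\label{lem:expand}
The expansion of a presentation of $(W,b)$ simulates $(W,b)$.
\end{lemma}
\begin{proof}
Let $w \in W$ be enabled at $x$, and write $w = \sigma - c$ with $\sigma \in
\gen{P}$. The expansion can add the generators of $\sigma$ one by one, because $x
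+ \sigma \le b + c$, and it can then subtract $c$.

Conversely, take a run of the expansion between two values in $[0,b]$, and cut it
after every step $-c$. The value at each cut lies in $[0,b]$. So each piece that
ends with $-c$ has its total effect in $(\gen{P}-c) \cap [-b,b]$, and can be
replaced by an enabled step of $(W,b)$. The remaining piece uses only generators,
and it ends in $[0,b]$, so it is empty.
\qed
\end{proof}

The next lemma allows us to work on a few steps at a time, while every other step
is carried along at the cost of one generator.

\begin{lemma}
\label{lem:carry}
If $(P,c)$ presents $(W,b)$ and $w \ge -b$, then $(P \cup \{c+w\}, c)$ presents
$(W \cup \{w\}, b)$.
\end{lemma}
\begin{proof}
We have $c + w > 2b$. A sum of two or more generators that includes $c+w$ is
larger than $c + w + 2b \ge c+b$.
\qed
\end{proof}

\section{Outline Of The Construction}

The construction has two phases. The first phase replaces $k$ steps by
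$O(\sqrt{k})$ steps, and is repeated until the number of steps is below a
constant. The second phase removes one step at a time. Each of its rounds
multiplies the bit length by a constant, so we can afford it only after the first
phase has been completed.

\paragraph{\bf The first phase.}

We arrange the steps in a square table, give each column a modulus, and store
each row as one number whose remainders are the entries of that row. An integer
program then selects a row and a column, and computes the remainder. It needs a
few variables for each row and column, but none for the individual entries.

\paragraph{\bf The second phase.}

We illustrate this on the system $(\{-4,1,2,3,4\}, 5)$. Take the generators $41$
and $47$, and take $c = 450$. The only elements of $\gen{41,47}$ in $[445,455]$
are $446$, $451$, and $452$, so we have presented the steps $-4$, $1$, and $2$.
Carrying the other two steps along gives the expansion:
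\begin{equation*}
(\{-450,\ 41,\ 47,\ 453,\ 454\},\ 455).
\end{equation*}
This system still has five steps. However, there were many possible choices for
$c$, and we have picked one for which the new steps satisfy a congruence:
\begin{equation*}
-450 - 47 \equiv 454 - 453 \pmod{47-41}.
\end{equation*}
We will show that this congruence allows all five steps to be presented with
three generators. In the example, these are $3540615$, $3583273$, and $42664$,
and the number to be subtracted is $304577752$. The second expansion has four
steps.

Solving the congruence requires two differences between steps to be coprime. We
therefore keep one more parameter free, and use it to restore this property for
the next round.

\section{Formal Definition and Proof}

\paragraph{\bf Tables.}

The following lemma carries out one round of the first phase. It is proved in
Appendix~\ref{app:table}.

\begin{lemma}
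\label{lem:table}
Let $(W,b)$ have $k \ge 1$ steps, and let $b$ have $\lambda$ bits. We can
compute, in polynomial time, a presentation with at most $4 \lceil \sqrt{k}
\rceil$ generators, in which all numbers have $O(k^2 \lambda)$ bits.
\end{lemma}

\paragraph{\bf Tame systems.}

A system $(W,b)$ is \emph{tame} if it has a step $w_1 \in [-b,-1]$, all of its
other steps lie in $[0,2b]$, and two of these, $w_2$ and $w_3$, satisfy:
\begin{equation*}
D > b \quad\text{and}\quad \gcd(D,E) = 1, \qquad \text{where } D = w_3 - w_1
\text{ and } E = w_2 - w_1.
\end{equation*}
Fix a tame system with at least five steps. Choose two further steps $w_4 < w_5$,
and let $\delta = w_5 - w_4$.

\paragraph{\bf Three steps from two generators.}

Let $K \ge D$ be an integer, which will be chosen later, and let $p = KD + E$.
Since $p$ is invertible modulo $D$, there is an $n \in [K+2, 2K+1]$ with $(n+1)p
\equiv w_2 - \delta \pmod D$. We set $c = np - w_2$. Then we have $p > 2D > 2b$,
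and $c > 3p$, and:
\begin{equation}
\label{eq:cong}
c + p + \delta \equiv 0 \pmod D.
\end{equation}

\begin{lemma}
\label{lem:two}
The pair $(\{p, p+D\}, c)$ presents $(\{w_1,w_2,w_3\}, b)$.
\end{lemma}
\begin{proof}
Subtracting $c$ from the sums of $i$ generators gives the numbers $w_2 + (i-n)p +
jD$ with $j \in [0,i]$. There are four cases.
\begin{itemize}
\item If $i > n$, then these numbers are at least $p > b$.
\item If $i = n$, then $j = 0$ gives $w_2$, and every other $j$ gives at least $D
> b$.
\item If $i = n-1$, then the numbers are $w_1 + (j-K)D$. Since $i \ge K+1$, they
include $w_1$ and $w_3$. The others are at most $w_1 - D < -b$, or at least $w_3
+ D > b$.
\item If $i \le n-2$, then the numbers are at most $w_2 - 2p + (2K-1)D = w_1 - E
- D < -b$. \qed
\end{itemize}
\end{proof}

We add the remaining steps using Lemma~\ref{lem:carry}, and take the expansion
$(W_1,b_1)$. Its bound is $b_1 = b+c$. Its steps are $-c$, $p$, $p+D$, and $c+w$
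for each $w \in W \setminus \{w_1,w_2,w_3\}$. In particular, it has the steps
$\tau = c + w_4$ and $\tau + \delta = c + w_5$.

\paragraph{\bf Five steps from three generators.}

We define:
\begin{equation*}
G = c + p + 2D, \qquad H = \tau - p, \qquad \alpha = (G + \delta)/D.
\end{equation*}
By~\eqref{eq:cong}, $\alpha$ is an integer. Note that $G > b_1$, $G > \tau$, $H >
D$, and $\alpha > 4K \ge 8$. Let $y \in [\alpha, 2\alpha - 4]$ be a second
parameter, and define:
\begin{align*}
P_3 &= H + yG, & P_2 &= \alpha P_3 - G, \\
P_1 &= P_2 - P_3 + D, & c' &= (y+1)P_2 - \tau.
\end{align*}
These numbers satisfy $3b_1 < P_3 < P_1 < P_2 < c'$.

\begin{lemma}
\label{lem:three}
The pair $(\{P_1,P_2,P_3\}, c')$ presents $(\{-c, p, p+D, \tau, \tau+\delta\},
b_1)$.
\end{lemma}
\begin{proof}
We begin with a change of coordinates. For $(j,a,h) \in \ints^3$, let:
\begin{equation*}
\ell_1 = j, \qquad \ell_2 = a + yh - j + 1, \qquad
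\ell_3 = j - \alpha a - (\alpha y - 1)(h-1).
\end{equation*}
This is a bijection of $\ints^3$. Indeed, if we write $a' = a + yh$, then its
inverse is given by $j = \ell_1$, $a' = \ell_1 + \ell_2 - 1$, and $h = \ell_3 -
\ell_1 + \alpha a' - \alpha y + 1$. Consider the function:
\begin{equation*}
f \; = \; p + jD - aG + hH \; = \; p + jD - a'G + hP_3.
\end{equation*}
Substituting the inverse shows that $f = \ell_1 P_1 + \ell_2 P_2 + \ell_3 P_3 -
c'$. Here the constant term can be read off at $(j,a,h) = (0,0,1)$, where $f =
\tau$ and $(\ell_1,\ell_2,\ell_3) = (0,y+1,0)$. So we must find the values of $f$
in $[-b_1,b_1]$ subject to $\ell_1, \ell_2, \ell_3 \ge 0$.

Suppose that $h < 0$. Then $\ell_2 \ge 0$ implies $a \ge j+2$. Since $j \ge 0$,
we get $f \le p - 2G < -b_1$.

Suppose that $h = 0$. The first two constraints say that $0 \le j \le a+1$, and
for $a \le 1$ they imply the third.
\begin{itemize}
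\item If $a = -1$, then $f = p + G > b_1$.
\item If $a = 0$, then we obtain the values $p$ and $p+D$.
\item If $a = 1$, then $f = -c + (j-2)D$. This is $-c$ for $j = 2$, and it is
below $-b_1$ for $j < 2$.
\item If $a \ge 2$, then $f \le -c - (a-1)(G-D) < -b_1$.
\end{itemize}

Suppose that $h > 0$, and let $\mu = j - \alpha a$. From $\ell_3 \ge 0$ we get
$\mu \ge (\alpha y-1)(h-1) \ge 0$. Since $\alpha D - G = \delta$, we have:
\begin{equation*}
f = \tau + \mu D + a \delta + (h-1)H.
\end{equation*}
\begin{itemize}
\item If $a < 0$, then $j \ge 0$ implies $\mu \ge \alpha |a|$, so $f \ge \tau +
|a| G > b_1$.
\item If $a \ge 0$ and $\mu \ge 1$, then $f \ge \tau + D > b_1$.
\item If $a \ge 0$ and $\mu = 0$, then the constraints hold precisely when $h =
1$ and $(\alpha - 1)a \le y+1$. By the choice of $y$, this means that $a \in
\{0,1\}$, and we obtain the values $\tau$ and $\tau + \delta$. \qed
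\end{itemize}
\end{proof}

We add the remaining steps of $W_1$ using Lemma~\ref{lem:carry}, and take the
expansion $(W_2,b_2)$. It has at most $|W|-1$ steps, and it simulates $(W,b)$ by
Lemma~\ref{lem:expand}. Its bound is $b_2 = b_1 + c'$, all of its steps except
$-c'$ lie in $[0,2b_2]$, and $P_2 + c' > b_2$. Hence, it is tame as soon as $P_1
+ c'$ and $P_2 + c'$ are coprime. In Appendix~\ref{app:coprime} we show that this
can be arranged.

\begin{lemma}
\label{lem:coprime}
The parameters $K$ and $y$ can be chosen, in polynomial time, so that $\gcd(P_1 +
c', P_2 + c') = 1$, and so that $b_2$ is bounded by a fixed polynomial in $b$.
\end{lemma}

\paragraph{\bf The full reduction.}

We can now combine the two phases.

\begin{theorem}
\label{thm:sim}
Given a step system, we can compute in polynomial time a system $(W^*,b^*)$ that
simulates it, together with a presentation of $(W^*,b^*)$ that has at most three
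generators.
\end{theorem}
\begin{proof}
While the current system has $k > 5^6$ steps, we apply Lemma~\ref{lem:table} and
take the expansion. This leaves at most $4\lceil\sqrt{k}\rceil + 1 \le k^{2/3}$
steps. If we start with $k_0$ steps, then there are $O(\log\log k_0)$ rounds, and
round $i \ge 0$ multiplies the bit length by $O(k_0^{2 \cdot (2/3)^i})$. The
product of these factors is $k_0^6 \cdot 2^{O(\log\log k_0)}$, which is
polynomial.

Let $(W,b)$ be the resulting system, with all steps outside $[-b,b]$ deleted. We
start from the presentation $(\emptyset, 4b)$ of $(\emptyset, b)$, and use
Lemma~\ref{lem:carry} to add the steps in $W$, as well as $b+1$ and $b+2$. This
gives a presentation of $(W,b)$. Its expansion has bound $5b$, and it is tame,
with $w_1 = -4b$, $w_2 = 5b+1$, and $w_3 = 5b+2$.

While the current tame system has at least five steps, we replace it by
$(W_2,b_2)$, with the parameters from Lemma~\ref{lem:coprime}. The number of
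these rounds is bounded by a constant. We end with an expansion that has at most
four steps, and we output the presentation that it came from, along with the
presented system.
\qed
\end{proof}

Theorems~\ref{thm:one} and~\ref{thm:sim}, together with Lemma~\ref{lem:expand},
give our main result.

\begin{theorem}
\label{thm:four}
Reachability is PSPACE-complete for bounded one-counter automata with one
location, no guards, and at most four transitions, when the bound, the steps, the
source, and the target are given in binary.
\end{theorem}

The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:main}
With numbers in binary, the following are PSPACE-complete:
\begin{itemize}
\item Reachability between two given states of a two-clock timed automaton with
one location and at most four edges.
\item Reachability of a location from the zero valuation, in a two-clock timed
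automaton with three locations and at most six edges.
\item Reachability in two-dimensional vector addition systems with at most four
vectors.
\end{itemize}
\end{corollary}

\section{Systems With Three Steps}

\paragraph{\bf Outline.}

We now show that reachability is in NP when there are three steps. We describe a
run by its turning points, where peaks are measured from the top of the interval,
and valleys from the bottom. We then show that either the problem reduces to a
walk around a cycle of residues, or the turning points far from the boundary can
be eliminated. In the second case we obtain a smaller problem of the same kind.

\paragraph{\bf Zigzags.}

Let $B, C \subseteq \ints$. A \emph{$(B,C)$-zigzag} from $x$ to $y$ is a sequence
of natural numbers $x = x_0, x_1, \dots, x_{2k+1} = y$, with $k \ge 0$, whose
\emph{labels} $x_i + x_{i+1}$ lie in $B$ for even $i$, and in $C$ for odd $i$.

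For $e \ge 1$, an \emph{$e$-progression} is a set $\{a, a+e, \dots, a+ne\}$ with
$n \ge 0$. An \emph{instance} is a pair $(B,C)$, where $B \subseteq \nats$ is an
$e$-progression with maximum $m$, and:
\begin{equation*}
C = \{\gamma - k\Delta - je \; : \; (k,j) \in \Omega\}, \qquad
\Omega = \{(k,j) \in \nats^2 \; : \; j \le J_0 + kJ\},
\end{equation*}
for integers $\gamma > m$, $\Delta \ge 1$, and $J_0, J \ge 0$. An instance is
written down by giving its parameters in binary. Every term of a zigzag is at
most $m$, so only the elements of $C$ in $[0,2m]$ matter. Each of these has a
short witness $(k,j)$.

\paragraph{\bf Splits.}

A \emph{split} of an instance is a pair of sets $A \subseteq C \cap [m,2m]$ and
$B' \subseteq C \cap [0,m-1]$ such that:
\begin{itemize}
\item For some $e'$, each of $A$, $B$, and $B'$ is empty or an $e'$-progression.
\item Each of $A$ and $B'$ is the image of a sequence of equally spaced collinear
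points of $\Omega$.
\end{itemize}
Since $\Omega$ is defined by linear inequalities, a split can be guessed, and
then verified by testing the ends of the two sequences. The split is
\emph{complete} if, whenever there is a $(B,C)$-zigzag from $x$ to $y$, there is
also a $(B, A \cup B')$-zigzag from $x$ to $y$.

Let $C'$ be the set of numbers that can be written, for some $k \ge 0$, as a sum
of $k+1$ elements of $B$ minus a sum of $k$ elements of $A$, with repetitions
allowed.

\begin{lemma}
\label{lem:split}
For $x,y \in \nats$, there is a $(B, A \cup B')$-zigzag from $x$ to $y$ if and
only if one of the following holds:
\begin{itemize}
\item We have $x + y \in C'$.
\item There is a $(B',C')$-zigzag from some $x'$ to some $y'$, where $x + x' \in
C'$ and $y' + y \in C'$.
\end{itemize}
\end{lemma}
\begin{proof}
We claim that a $(B,A)$-zigzag from $x$ to $y$ exists if and only if $x + y \in
C'$. In one direction, $x+y$ is the alternating sum of the labels. In the other
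direction, choose labels with alternating sum $x+y$, and use them to compute
$x_1, x_2, \dots$ from $x_0 = x$. The last term is $y$. No element of $A$ is
smaller than an element of $B$, so the even terms never decrease, and the odd
terms never increase. Hence, all terms are natural numbers, which proves the
claim. The lemma follows by cutting a zigzag at every odd position whose label
lies in $B'$.
\qed
\end{proof}

If $A \ne \emptyset$, then $C'$ has the same form as $C$, with parameters $e'$
and:
\begin{equation*}
\gamma' = m, \qquad \Delta' = \min A - m, \qquad J'_0 = |B|-1, \qquad
J' = |A| + |B| - 2.
\end{equation*}
If $A = \emptyset$ or $\Delta' = 0$, then $C' \cap \nats$ is an $e'$-progression
with maximum $m$. As negative elements do not matter, we can then take $\gamma' =
m$, $\Delta' = m+1$, $J' = 0$, and $J'_0 = |C' \cap \nats| - 1$. So $(B',C')$ is
again an instance whenever $B' \ne \emptyset$.

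\paragraph{\bf Cyclic instances.}

Let $V = \{m - z : z \in C\} \cap [-m,m]$. We define $U = V \cup \{-e\}$ if $|B|
\ge 2$, and $U = V$ otherwise. An $\varepsilon$-progression is \emph{mixed} if
$\varepsilon \le m$, and it contains both a positive and a negative number. An
instance is \emph{cyclic} if there are a mixed progression $U_0 \subseteq U$, with
greatest common divisor $g$, and an integer $\theta$, such that:
\begin{itemize}
\item We have $U_0 \subseteq V$ or $0 \in V$.
\item Every enabled step of $(U,m)$ can be replaced by a run of $(U,m)$ whose
steps are congruent to $0$, $\theta$, or $-\theta$ modulo $g$.
\end{itemize}
The next two lemmas are proved in Appendices~\ref{app:cyclic}
and~\ref{app:dichotomy}.

\begin{lemma}
\label{lem:cyclic}
There is a non-deterministic polynomial-time test that, given an instance and
$x,y \in \nats$, accepts only if there is a zigzag from $x$ to $y$. For cyclic
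instances, it accepts whenever there is such a zigzag.
\end{lemma}

\begin{lemma}
\label{lem:dichotomy}
Every instance is cyclic, or has a complete split in which all elements of $B'$
are smaller than $\gamma - m$.
\end{lemma}

\begin{theorem}
\label{thm:np}
Reachability in step systems with at most three steps, with all numbers in
binary, is in NP.
\end{theorem}
\begin{proof}
Delete the step $0$ and all steps outside $[-b,b]$. A run whose steps all have
the same sign is certified by the number of times that each step is used. By the
symmetry $x \mapsto b-x$, it remains to consider steps $p, q, -c$, with $0 < p \le
q$ and $0 < c \le b$, and runs that use $-c$.

We guess the value $u$ before the first step $-c$, and the value $v$ after the
last one, and we certify the two monotone ends of the run. Record $b-x$ for the
value $x$ before each step $-c$, and record the value itself after that step.
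This shows that the middle of the run exists if and only if there is a $(\{b-c\},\
b - \gen{p,q})$-zigzag from $b-u$ to $v$. This pair is an instance with $\gamma =
b$, $\Delta = p$, and $J_0 = 0$. We take $e = q-p$ and $J = 1$ if $p<q$, and $e =
1$ and $J = 0$ if $p = q$.

In each round we either run the test from Lemma~\ref{lem:cyclic}, or guess a
split and one of the alternatives in Lemma~\ref{lem:split}. We certify the
required memberships in $C'$, and for the second alternative we continue with
$(B',C')$, $x'$, and $y'$. This procedure accepts only if a zigzag exists.

If a zigzag does exist, then Lemma~\ref{lem:dichotomy} provides accepting
guesses. Three consecutive values of $\gamma$ are then $\gamma$, $\gamma' = m$,
and $\gamma'' = \max B'$, and they satisfy $\gamma'' < \gamma'$ and $\gamma'' <
\gamma - \gamma'$. Thus $\gamma'' < \gamma/2$, so $O(\log b)$ rounds suffice. All
parameters have $O(\log b)$ bits.
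\qed
\end{proof}

\appendix
\newpage

\section{Proof of Lemma~\ref{lem:table}}
\label{app:table}

\paragraph{\bf The table.}

Delete the steps outside $[-b,b]$. If none remain, then $(\emptyset,4b)$ is a
presentation. Otherwise, let $r = \lceil \sqrt{k} \rceil$, and list the steps,
with repetitions, as $w_{il}$ for $i,l \in [1,r]$.

The numbers $Q_l = 1 + 2b \cdot r! \cdot l$ are larger than $2b$. They are
pairwise coprime, because a prime that divides the difference of two of them
divides $2b \cdot r!$. Let $N$ be their product. By the Chinese remainder
theorem, we can compute numbers $R_i \in [N, 2N-1]$ with $R_i \equiv -w_{il}
\pmod{Q_l}$ for all $l$.

\paragraph{\bf The integer program.}

We use $4r$ variables $u_i, v_l, q_l, q'_l \in \nats$, and the $r+2$ equations:
\begin{equation*}
\sum_i u_i - 1 = 0, \qquad \sum_l v_l - 1 = 0, \qquad
q_l + q'_l - N v_l = 0 \quad (l \in [1,r]).
\end{equation*}
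Call their left-hand sides $F_1, \dots, F_{r+2}$, and let $F_0 = \sum_l q_l Q_l -
\sum_i u_i R_i$. A solution selects a row $i$, a column $l$, and a number $q_l \in
[0,N]$, and then $F_0 = q_l Q_l - R_i$. This is congruent to $w_{il}$ modulo
$Q_l$, so it lies in $[-b,b]$ only if it equals $w_{il}$. That value is attained,
because $0 \le (R_i + w_{il})/Q_l \le N$. Therefore, the values in $[-b,b]$ that
$F_0$ takes on solutions are exactly the steps.

\paragraph{\bf Merging the equations.}

Let $S$ be the sum of all variables, and let $F_{r+3} = S - (N+2)$, which vanishes
on every solution. We set:
\begin{equation*}
M = 8N(N+4), \qquad F = \sum_{h=0}^{r+3} M^h F_h.
\end{equation*}
We claim that $|F| \le b$ implies $F_h = 0$ for all $h \ge 1$. For $h \le r+2$,
the coefficients of $F_h$ are at most $2N$ in absolute value, so $|F_h| \le
2N(S+1)$. If $F_{r+3} \ne 0$, then $S+1 \le (N+4)|F_{r+3}|$, and so:
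\begin{equation*}
|F| \ge M^{r+2} \, |F_{r+3}| \, \bigl(M - 4N(N+4)\bigr) > b.
\end{equation*}
If $F_{r+3} = 0$, then $|F_h| < M/4$ for all $h$. If the largest index $h$ with
$F_h \ne 0$ were positive, then we would have $|F| \ge M^h/2 > b$. This proves the
claim.

Let $P$ be the set of coefficients of the variables in $F$, and let $-c$ be the
constant term. The values of $F$ are then $\gen{P} - c$, so $(\gen{P}-c) \cap
[-b,b]$ is the set of steps. Every element of $P$ differs from $M^{r+3}$ by at
most $4NM^{r+2}$, and so exceeds $2b$, while $c > M^{r+3} > 3b$. Finally, $\log M
= O(r(\lambda + r \log r))$, so all numbers have $O(r^4 \lambda) = O(k^2\lambda)$
bits.

\section{Proof of Lemma~\ref{lem:coprime}}
\label{app:coprime}

We use the following theorem of Iwaniec~\cite{I78}. If a non-zero integer $\rho$
has at most $r$ distinct prime factors, where $r \ge 2$, then every interval of
$O((r \log r)^2)$ consecutive integers contains a number coprime to $\rho$. The
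implied constant is absolute.

\begin{lemma}
\label{lem:sieve}
There is a constant $\kappa$ with the following property. Let $a_1, a_0, d_1,
d_0$ be integers with no common prime factor, such that $\rho = a_1 d_0 - a_0 d_1
\ne 0$. Then every interval of at least $\kappa (1 + \log_2 |\rho|)^3$ integers
contains a $z$ with $\gcd(a_1 z + a_0,\ d_1 z + d_0) = 1$.
\end{lemma}
\begin{proof}
A prime that divides both values divides $\rho$. Modulo each such prime, one of
the two linear polynomials is non-zero, so they have at most one common root. By
the Chinese remainder theorem, there is a $z_0$ that is congruent to each of
these roots modulo its prime. Every $z$ with $\gcd(z - z_0, \rho) = 1$ is as
required, and Iwaniec's theorem provides one.
\qed
\end{proof}

Such a $z$ can be found in polynomial time by testing consecutive integers.

\paragraph{\bf Choosing $K$.}

We apply Lemma~\ref{lem:sieve} to $Dz + (D+E)$ and the constant polynomial
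$\delta$. This is allowed because $\gcd(D,E) = 1$ and $\rho = D\delta \ne 0$.
Searching upwards from $\max(D,K_0)$, where $K_0$ is a constant that we fix
below, we find a $K = O(b)$ with:
\begin{equation}
\label{eq:K}
\gcd(p+D, \delta) = 1.
\end{equation}
Every number in the construction, including $b_2$, is now bounded by a fixed
polynomial in $b$.

\paragraph{\bf Choosing $y$.}

We have $P_2 - P_1 = P_3 - D$, and modulo this number we have $P_2 \equiv \alpha D
- G = \delta$. Since $P_2 + c' = (y+2)P_2 - \tau$, it follows that:
\begin{equation*}
\gcd(P_1 + c',\ P_2 + c') =
\gcd\bigl(Gy + (H - D),\ \delta y + (2\delta - \tau)\bigr).
\end{equation*}
A prime that divides all four coefficients on the right divides $\delta$ and
$\tau$. It therefore divides $\tau - (H-D) = p+D$, which
contradicts~\eqref{eq:K}. The determinant is $\rho = G(2\delta - \tau) -
\delta(H-D)$, and this is negative because $\tau > 2\delta$ and $H > D$. Moreover,
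$|\rho| \le 2G^2 \le 2\alpha^4$, because $G \le \alpha D$ and $D \le K < \alpha$.

The interval $[\alpha, 2\alpha-4]$ contains $\alpha - 3$ integers. We fix $K_0$ so
that $\alpha - 3 \ge \kappa(1 + \log_2 (2\alpha^4))^3$ for all $\alpha > K_0$.
Lemma~\ref{lem:sieve} then provides the required $y$.

\section{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

The upper bounds are proved in~\cite{AD94} and~\cite{BFGHM15}. For the lower
bounds, take a step system with source $s$ and target $t$, and let $(P,c)$ be the
presentation of $(W^*,b^*)$ given by Theorem~\ref{thm:sim}. We build a timed
automaton with one location, clocks $x$ and $y$, and the following edges:
\begin{itemize}
\item For each $p \in P$, an edge with guard $x = p$ that resets $x$.
\item An edge with guard $y = c \land x \le b^*$ that resets $y$.
\end{itemize}

We represent $v \in [0,b^*]$ by the valuation $(b^* - v, 0)$. From this valuation,
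exactly $c$ time units pass before the next reset of $y$. If the guards of the
edges that reset $x$ during this time sum to $\sigma$, then we end with $x = b^* -
(v + \sigma - c)$, and this must lie in $[0,b^*]$. So $\sigma - c$ is a step of
$(W^*,b^*)$ that is enabled at $v$.

Conversely, every such step can be realised. The edges that make up $\sigma$ can
be taken one after another, because $x \le b^* < p$ initially. If $\sigma \ne 0$,
then the last of them is taken at time $\sigma - (b^* - v) \le c$. We then wait
until $y = c$.

No edge is enabled at $(b^* - v, 0)$ without a delay, so $y = 0$ holds only at the
start of a run and immediately after a reset of $y$. Hence, $(b^*-t, 0)$ is
reachable from $(b^*-s, 0)$ if and only if $t$ is reachable from $s$. This proves
the first claim.

For the second claim, we add an initial location, whose only edge tests $y = b^* -
s$ and resets $y$. We also add a target location, which is entered by an edge
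with guard $x = b^* - t \land y = 0$.

For the third claim, we follow~\cite{CFF27}. Given a system $(W,b)$ with at most
four steps, we use the vectors $(w,-w)$ for $w \in W$, and ask whether $(t, b-t)$
is reachable from $(s, b-s)$ in $\nats^2$.

\section{Proof of Lemma~\ref{lem:cyclic}}
\label{app:cyclic}

We begin with the two properties of mixed progressions that we need.

\begin{lemma}
\label{lem:mixed}
Let $X$ be a mixed progression with greatest common divisor $g$. In the system
$(X,m)$, some step is enabled at every value, and any two values that are
congruent modulo $g$ can reach each other.
\end{lemma}
\begin{proof}
The progression contains numbers $w > 0 \ge w - \varepsilon$. If $x + w > m$, then
$x + w - \varepsilon \in [0,m]$, which gives the first claim. If $0 \in X$, then
$g = \varepsilon$ and $\pm g \in X$, so the second claim is clear. Otherwise, $g =
\gcd(w,\varepsilon) < \varepsilon$. On any $\varepsilon$ consecutive values in
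$[0,m]$, the steps $w$ and $w - \varepsilon$ perform the rotation by $w$ modulo
$\varepsilon$, whose orbits are the residue classes modulo $g$. Any two values $x$
and $x+g$ lie in such an interval.
\qed
\end{proof}

\paragraph{\bf From zigzags to runs.}

Suppose that a zigzag passes from $x_{2i+1}$ to $x_{2i+3}$ using the labels $m - w
\in C$ and $m - je \in B$. Then $x_{2i+3} = x_{2i+1} + w - je$, and the two new
terms are natural numbers if and only if $x_{2i+1} + w \le m$ and $x_{2i+3} \ge
0$. So this part of the zigzag is the same thing as an enabled step of $(V,m)$,
followed by at most $|B|-1$ enabled steps $-e$.

If $0 \in V$, or if $V$ contains a mixed progression, then by
Lemma~\ref{lem:mixed} every value lies on a non-empty cycle of $(V,m)$. Such a
cycle can be inserted before any step $-e$. In this situation, a zigzag from $x$
to $y$ exists if and only if $y$ is reachable in $(U,m)$ from some $x_1 \in \nats$
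with $x + x_1 \in B$.

\paragraph{\bf The test.}

We check that $y \le m$, and we guess:
\begin{itemize}
\item A number $x_1 \in \nats$ with $x + x_1 \in B$.
\item A mixed progression $U_0 \subseteq U$ with at most three elements, such that
$U_0 \subseteq V$ or $0 \in V$. Let $g$ be its greatest common divisor.
\item Steps $w, w' \in U$ with $w \equiv w' \pmod g$, and a number $n \in [0,g-1]$
with $x_1 + nw \equiv y \pmod g$.
\end{itemize}
All memberships in $V$ are certified by witnesses in $\Omega$. We accept if, for
every $i \in [0,n-1]$, the residue class of $x_1 + iw$ contains a value at which
$w$ or $w'$ is enabled. The residues that fail this condition form a constant
number of intervals in $[0,g-1]$. For each of these intervals, we must check that
it contains no number $x_1 + iw - lg$ with $i \in [0,n-1]$ and $l \in \ints$. This
is an integer program in two variables, so it can be solved in polynomial
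time~\cite{L83}. If the test accepts, then Lemma~\ref{lem:mixed} gives a run from
$x_1$ to $y$, and hence a zigzag.

Now suppose that the instance is cyclic, and that a zigzag exists. We can shorten
$U_0$ to two or three elements around $0$ without changing $g$. Consider the graph
on the residues modulo $g$, with an edge for every enabled step that is congruent
to $\theta$ or $-\theta$. It has a path from the class of $x_1$ to the class of
$y$. A shortest such path has fewer than $g$ edges and never turns back, so all of
its steps are congruent to each other. Among the steps of $U$ in this class, take
the least non-negative one and the greatest negative one, where they exist. One
of these is enabled whenever any step of the class is, so they can serve as $w$
and $w'$. If the path is empty, then we take $n=0$ and any $w = w' \in U_0$.

\section{Proof of Lemma~\ref{lem:dichotomy}}
\label{app:dichotomy}

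If $m = 0$, then $A = B' = \emptyset$ is a complete split, so we assume that $m
\ge 1$. Let $\varphi(k,j) = k\Delta + je$, and call $f(u) = \varphi(u) + m -
\gamma$ the \emph{value} of a point $u \in \ints^2$. Then $V = f(\Omega) \cap
[-m,m]$, and $f(0,0) < 0$. Intersecting a mixed progression with $[-m,m]$ leaves
it mixed, and does not change its greatest common divisor. Note also that $|B| \ge
2$ implies $e \le m$.

\paragraph{\bf The case $\Delta \le m$.}

We show that the instance is cyclic. The values $f(k,0)$ start below $0$ and
increase by $\Delta$, so they provide a mixed progression $U_0 \subseteq V$ with
$g = \gcd(\Delta, \gamma - m)$. We have $f(k,j) \equiv je \pmod g$, and we take
$\theta = e$. It remains to replace a step $w = f(k,j)$, with $(k,j) \in \Omega$
and $j \ge 2$, that is enabled at some $x$. Note that $(k,1) \in \Omega$.

If some point $(k',1) \in \Omega$ has a negative value, then the points of this
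form provide a mixed progression. By Lemma~\ref{lem:mixed}, we can take $j$ of its
steps, and then move to $x+w$ using $U_0$. Otherwise, $w_1 = f(k,1) \ge 0$ and $w
= w_1 + (j-1)e$. Then $w_1$ is enabled at $x + ie$ for every $i \in [0,j-1]$, and
it leads into the residue class of $x + (i+1)e$. So $w$ can be replaced by $j$
steps $w_1$, joined by runs in $U_0$.

For the rest of the proof we assume that $\Delta > m$.

\paragraph{\bf Short vectors.}

Let $\Gamma = \{(k,-j) : k,j \in \nats\}$. A non-zero vector $d \in \Gamma$ is
\emph{short} if $|\varphi(d)| \le m$. For example, $(e,-\Delta)$ is short. We
write $u \prec v$ if $v - u$ is short. Throughout, $I$ denotes either $[0,m]$ or
$[-m,0]$. Since $\Delta > m$, any two distinct points with values in $I$ are
comparable under $\prec$.

Let $d = (k,-j)$ be the short vector for which $(k,j)$ is lexicographically least,
and let $\varepsilon = |\varphi(d)|$. The coordinates of $d$ are coprime. If $e
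\le m$, then $d = (0,-1)$ and $\varepsilon = e$. We call the cosets of $\ints d$
\emph{lines}. A line meets $\Omega$ in a set of consecutive points, and we call
the line \emph{mixed} if these points have values of both signs. We establish
four facts.

\begin{enumerate}
\item[(a)] \emph{If $d'$ is short, then $d' - d \in \Gamma$.}

Otherwise, $d' = (k',-j')$ with $k' > k$ and $j' < j$. If $e > m$, then
$\varphi(d') - \varphi(d) \ge \Delta + e > 2m$. If $e \le m$, then $j' = 0$ and
$\varphi(d') \ge \Delta > m$. Both are impossible.

\item[(b)] \emph{If $u \prec v$ are in $\Omega$, then so is every integer point of
the box with corners $u$ and $v$.}

This holds because $\Omega$ is closed under increasing the first coordinate, and
under decreasing the second coordinate as far as $0$.

\item[(c)] \emph{Let $u \prec v$ be points of $\Omega$ on different lines, with
values in $I$. Then $\varepsilon \ne 0$, and each of the sequences $u, u+d, u+2d,
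\dots$ and $v, v-d, v-2d, \dots$ stays in $\Omega$ up to and including its first
point with a value outside $I$. The two sequences leave $I$ at opposite ends.}

By (a) and (b), the point $v-d$ lies in the box, and so in $\Omega$. It differs
from $u$, so if its value is in $I$, then $u \prec v-d$, and we can repeat the
argument. The box is finite, so the values eventually leave $I$. The same applies
to $u$, and the values of the two sequences move in opposite directions.

\item[(d)] \emph{If $\varepsilon \ne 0$, then the lines can be numbered by a linear
map $\iota$ from $\ints^2$ onto $\ints$, such that $u \prec v$ implies $\iota(u)
\le \iota(v)$.}

We take $\iota(u) = \pm\det(d,u)$, so we must show that $\det(d,d')$ has the same
sign for all short $d'$ that are not parallel to $d$. Subtract $d$ from $d'$ for
as long as $\varphi(d')\varphi(d) \ge 0$. The vector is short before each
subtraction, so by (a) we end with a vector $d'' \in \Gamma$ that satisfies
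$\varphi(d'')\varphi(d) < 0$. Thus the ray $\varphi = 0$ separates $d$ from $d''$
within the quadrant $\Gamma$. This determines the sign of $\det(d,d'') =
\det(d,d')$.
\end{enumerate}

\paragraph{\bf The case where some line is mixed.}

We show that the instance is cyclic. Let $L_0$ be a mixed line, let $U_0 = f(L_0
\cap \Omega) \cap [-m,m]$, and let $g$ be its greatest common divisor. Since $g$
divides $\varepsilon$ and $f$ is affine, there is a $\theta$ such that $f(z)
\equiv (\iota(z) - \iota(L_0))\,\theta \pmod g$ for all $z$. If $|B| \ge 2$, then
$e = \varepsilon \equiv 0 \pmod g$.

It remains to replace a step $f(z) \in V$, where $z \in \Omega$ and $i =
|\iota(z) - \iota(L_0)| \ge 2$. Choose $I$ so that it contains $f(z)$, and choose
$u \in L_0 \cap \Omega$ with $f(u) \in I$. Let $L_1$ be the line next to $L_0$ in
the direction of $z$. Since $1 \le \varepsilon \le m$, it has a point $v$ with
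$f(v) \in I$. By (d), $v$ lies between $u$ and $z$ in the order $\prec$, so $v \in
\Omega$ by (b). Applying (c) to $v$ and $u$, and then to $v$ and $z$, shows that
the values of $L_1 \cap \Omega$ leave $I$ at both ends. Hence $L_1$ is mixed. By
Lemma~\ref{lem:mixed}, we can replace $f(z)$ by $i$ steps from $L_1$, followed by
a run in $U_0$.

\paragraph{\bf The case where no line is mixed.}

By (c), the points of $\Omega$ with values in $[1,m]$ all lie on one line, and so
do those with values in $[-m,-1]$. Let $B' = C \cap [0,m-1]$, which corresponds to
the first of these sets, and let $e' = \max(\varepsilon,1)$. There are three
possibilities.
\begin{itemize}
\item Suppose that $|B| = 1$. A label $m \in C$ gives $x_{2i+3} = x_{2i+1}$, so it
can be removed from any zigzag, along with the label after it. Hence $A = C \cap
[m+1,2m]$ and $B'$ form a complete split.
\item Suppose that $|B| \ge 2$, and that the points of $\Omega$ with values in
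$[-m,0]$ all lie on one line. Then $e' = e$, and $A = C \cap [m,2m]$ and $B'$ form
a complete split.
\item Suppose that $|B| \ge 2$, and that two points of $\Omega$ with values in
$[-m,0]$ lie on different lines. By (c), one of these lines continues in $\Omega$
to a positive value. It is not mixed, so its values include $0$ and $e$. Thus $0
\in V$, and $U_0 = \{-e,0,e\} \subseteq U$ is mixed, with $g = e$. All
non-negative elements of $V$ are multiples of $e$. The negative elements come from
one line, so they are congruent to a single $\theta$ modulo $e$. Hence the
instance is cyclic.
\end{itemize}

Finally, let $\gamma - k\Delta - je \in B'$ with $(k,j) \in \Omega$. Then $f(k,j)
> 0$, so $(k,j) \ne (0,0)$. If $k = 0$ and $e \le m$, then $(0,0)$ and $(0,j)$
would lie on a mixed line. Therefore, $k \ge 1$ or $e > m$, and in both cases
$k\Delta + je > m$. So every element of $B'$ is smaller than $\gamma - m$.

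\end{document}
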